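# When Can Match Results Reveal a Competitive-Balance Era? Exact Identification Thresholds and Minimax Rates under Changing Hierarchies

Claude

*Autonomous unpublished manuscript*

## Abstract

A competitive-balance era is a run of seasons that share a level of ability dispersion while the hierarchy of teams changes. We determine when, and how accurately, match results reveal that level. We assume an ordered Bradley–Terry likelihood with known thresholds and no model for the hierarchies. A convex, scale-equivariant dispersion index is identified by some finite schedule if and only if its unit ball is a polytope with rational facet normals. With a known home effect, a given schedule identifies it exactly when a lattice translate of one explicit zonotope fits inside another. The minimax rate from $T$ seasons of a fixed league is then $T^{-1/(2\mu)}$, where $\mu$ is the largest number of facets at a vertex. For the structural radius of Li, Xu and Hu (2026), consider a home-and-away round robin with $N\ge5$ teams, three outcomes and unknown home effects. Identification holds if and only if each pair meets at least $N^2(N-2)!/4$ times per season for even $N$, or $(N+1)(N-1)!/8$ times for odd $N$. Coarser changes remain detectable: in large leagues with bounded abilities, $m$ meetings per pair and $\log(NT)\le N^{1/6}$, the minimax error for the normalized radius is of order $\{mN\log(NT)\}^{-1/2}$.

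## 1 Introduction

League tables mix ability with luck. Indices computed from standings (Humphreys, 2002) inherit both, so statistical work on competitive balance has turned to latent strengths (Lopez et al., 2018) and latent blocks (Basini et al., 2023). Li, Xu and Hu (2026) measure balance by the *structural radius*, the sum of all pairwise ability gaps. They define an era as a set of seasons with a common radius, whatever the rankings and tiers within those seasons.

This definition raises a basic question. Every season brings a new ability vector and only finitely many matches, so abilities are incidental parameters in the sense of Neyman and Scott (1948). Li, Xu and Hu draw them from a projected Gaussian law. They distinguish radii under a separation assumption, which they verify near parity. That argument does not say whether an era can be recovered when the law of the hierarchies is unknown.

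The closest work on identification comes from econometrics. Functional differencing (Bonhomme, 2012) seeks statistics whose mean is zero for all values of the incidental parameters. Bonhomme and Dano (2024) describe these statistics in logit network models through exponential sums, and Dobronyi, Gu and Kim (2021) reduce identification in panel logit models to a truncated moment problem. We use the same algebraic structure. Our target is different, because the level of an era does not enter the likelihood and only specifies a surface on which the incidental parameters lie. Other related work estimates a skill density from one tournament (Jadbabaie et al., 2020), counts the repetitions needed to rank under heterogeneous preferences (Aiyer and Shao, 2026), or recovers a convex support from noisy points (Brunel et al., 2021).

The closest work on rates uses moment matching. It produces fractional exponents in finite mixtures (Heinrich and Kahn, 2018; Wu and Yang, 2020). It produces logarithmic rates for nonsmooth functionals (Lepski et al., 1999; Cai and Low, 2011) and for populations of binomial parameters (Vinayak et al., 2019). The usual lower bounds for nonsmooth functionals use independent coordinates, under which the functional fluctuates. They therefore do not cover an era, in which it takes exactly the same value every season.

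This paper has three main results. First, we classify the convex dispersion indices whose eras can be identified. For a known home effect we also find the identifying schedules and the minimax rate. Second, we compute the exact round-robin threshold for the structural radius, allowing unknown home effects. It grows factorially with the number of teams. Third, we find the minimax resolution of the radius in large leagues, where polynomially many seasons improve on a single season by only a constant factor. We also prove the separation assumption of Li, Xu and Hu at all radii for the complete-graph constraint, and show that this separation depends on the assumed auxiliary law.

## 2 Motivating Design

Li, Xu and Hu analyze 25 English Premier League seasons. Each has 20 teams, two meetings per pair and three possible match outcomes. They fix the outcome thresholds, let the home effect vary by season, and find two eras with radii near 97 and 155. This design suggests three questions.

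**(Q1)** *Which measures of dispersion define eras that match data can identify?*

**(Q2)** *How long must a season be to identify the radius?*

**(Q3)** *How small a change can be resolved from a limited number of seasons?*

Section 5 returns to them. All proofs are in the Supplementary Material.

## 3 A Geometric Criterion for Identifiable Eras

### 3.1 Paired comparisons with free hierarchies

Abilities lie in $H_0=\{\theta\in\mathbb R^N:\mathbf 1^\top\theta=0\}$, with $N\ge2$. Let $\Lambda=H_0\cap\mathbb Z^N$. A schedule is a list of $G\ge1$ matches, repeated each season. If team $i$ hosts team $j$ in match $g$, put $x_g=e_i-e_j$. Outcomes $y_g\in\{0,\dots,q\}$ are independent, with

$$
\Pr(y_g\ge k)=\sigma(\Delta_g-\kappa_k),\qquad \Delta_g=x_g^\top\theta+\eta,\qquad k=1,\dots,q. \tag{1}
$$

Here $\sigma$ is the logistic function and $\kappa_1<\dots<\kappa_q$ are known. Win–loss data have $q=1$, and win–draw–loss data have $q=2$. The home effect $\eta$ lies in a known compact interval $J$, and is called *known* if $J$ is a point. In a *round robin with $m$ meetings*, $m\ge2$ is even and every team hosts every other team $m/2$ times.

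Given an index $\Phi$ on $H_0$, an *era at level $r$* is a sequence $(\theta_t,\eta_t)_{t\le T}$ with $\Phi(\theta_t)=r$ and $\eta_t\in J$. Seasons are independent given this sequence. Throughout, $I\subset(0,\infty)$ is a compact interval with nonempty interior.

Let $P_\Pi$ be the law of one season's results when $(\theta,\eta)\sim\Pi$. We call $\Phi$ *identified on $I$* if $P_\Pi\ne P_{\Pi'}$ whenever $\Pi$ and $\Pi'$ are carried by different levels in $I$. The *resolution* is

$$
\delta_T(I)=\inf\Big\{\delta:\ \text{some }\hat r\text{ has }\Pr(|\hat r-r|>\delta)\le\tfrac1{10}\text{ for every era of }T\text{ seasons with level }r\in I\Big\}.
$$

If $\Phi$ is not identified on $I$, then $\inf_T\delta_T(I)>0$.

The resolution also governs change detection. Comparing the estimates from two eras of $T$ seasons detects any change larger than $4\delta_T(I)$, with both error probabilities at most $1/5$. Conversely, each of our lower bounds exhibits two levels that no test separates with total error below $1/2$.

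### 3.2 Geometry of identification

A *dispersion index* is a convex function $\Phi$ on $H_0$ that is positive away from $0$ and satisfies $\Phi(a\theta)=a\Phi(\theta)$ for $a\ge0$. Examples are the standard deviation, the range, and total variation on any connected graph. Write $K=\{\Phi\le1\}$.

Call $K$ a *polytope with rational normals* if it is a polytope whose facets all have normals in $\Lambda$. In that case let $u_1,\dots,u_F\in\Lambda$ be its primitive outer facet normals, meaning that the entries of each have greatest common divisor one. Define the Minkowski sums of segments

$$
\mathcal Z_\Phi=\sum_{f=1}^F[0,u_f],\qquad \mathcal Z=\sum_{g=1}^G[0,qx_g].
$$

The first zonotope depends only on the index, and the second only on the design.

**Theorem 3.1 (Identification criterion).** *Let $\Phi$ be a dispersion index, and fix any $I$.*

1. *For any $J$, some schedule identifies $\Phi$ on $I$ if and only if $K$ is a polytope with rational normals.*
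2. *If the home effect is known, a given schedule identifies $\Phi$ on $I$ if and only if $K$ is such a polytope and*
$$
\lambda_0+\mathcal Z_\Phi\subset\mathcal Z\quad\text{for some }\lambda_0\in\Lambda. \tag{2}
$$

*The conditions in part 2 remain necessary for every $J$.*

The criterion does not involve $I$. When it fails, every interval of levels contains two that produce identical data laws.

**Corollary 3.2 (What a double round robin identifies).** *Let $N\ge5$, $q=1$ and $m=2$, with a known home effect. Up to positive multiples, exactly three permutation-invariant dispersion indices are identified:*
$$
\max_i\theta_i,\qquad -\min_i\theta_i,\qquad \max_i\theta_i-\min_i\theta_i .
$$

### 3.3 Corners and the minimax rate

Flat facets make identification possible, and the corners where they meet make it slow. The next bound also covers indices computed after a smooth transformation of the abilities.

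**Proposition 3.3 (Cost of a corner).** *Let $\Phi$ be a dispersion index for which $K$ is a polytope. Let $W:H_0\to H_0$ be smooth, with nonsingular derivative at $\theta^*$. Suppose that $r=\Phi(W(\theta^*))$ is interior to $I$ and that $W(\theta^*)/r$ lies on exactly $k$ facets. For any fixed schedule and any $J$, the index $\Phi\circ W$ has $\delta_T(I)\ge cT^{-1/(2k)}$ for some $c>0$. If $qG<k$, it is not identified on $I$.*

**Theorem 3.4 (Minimax rate).** *Fix a schedule that identifies the dispersion index $\Phi$, with a known home effect. Let $\mu$ be the largest number of facets of $K$ at a vertex. Then*
$$
\delta_T(I)\asymp T^{-1/(2\mu)},
$$
*with constants independent of $T$.*

A vertex lies on at least $N-1$ facets. Hence, for $N\ge3$, no dispersion index has resolution of order $T^{-1/2}$ under any fixed schedule.

### 3.4 The structural radius and related balance measures

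The structural radius on the complete graph is $R(\theta)=\sum_{i<j}|\theta_i-\theta_j|$. Put

$$
M_N=\begin{cases}N^2(N-2)!/2,&N\text{ even},\\ (N+1)(N-1)!/4,&N\text{ odd}.\end{cases}
$$

**Theorem 3.5 (Factorial threshold).** *Let $N\ge5$, and fix any $I$ and $J$. A round robin with $m$ meetings identifies $R$ on $I$ if and only if $qm\ge M_N$. In that case, for fixed $N$ and $m$,*
$$
\delta_T(I)\asymp T^{-1/\{2(N-1)!\}}.
$$

*Table 1: Requirements for identifying the radius from win–draw–loss results.*

| Teams $N$ | 5 | 6 | 10 | 20 |
|---|---|---|---|---|
| Meetings per pair per season | 18 | 216 | 1,008,000 | $6.4\times10^{17}$ |
| $\mu$ in the rate $T^{-1/(2\mu)}$ | 24 | 120 | 362,880 | $1.2\times10^{17}$ |

Li, Xu and Hu relate the radius to two other measures. Their signal-to-noise ratio is a multiple of $\|\theta\|_2^2$. Their structural Gini coefficient is $2N^{-2}\sum_{i<j}|w_i-w_j|$, where $w_i=(N-1)^{-1}\sum_{j\ne i}\sigma(\theta_i-\theta_j)$.

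**Corollary 3.6 (Signal-to-noise ratio and Gini coefficient).** *For $N\ge3$, no schedule identifies the signal-to-noise ratio on any $I$. Identifying the structural Gini coefficient on an interval $I\subset(0,1/4]$ requires at least $\lfloor N/2\rfloor!\,\lceil N/2\rceil!/q$ matches per season.*

### 3.5 Separation under the Gaussian projection prior

In the model of Li, Xu and Hu, $q=2$, and $\beta\sim N(0,\sigma_\beta^2I_N)$ and $\eta\sim N(0,\sigma_\eta^2)$ are independent. The ability vector is the Euclidean projection of $\beta$ onto $\{\theta\in H_0:R(\theta)\le r\}$. It has $R(\theta)=r$ on the *binding event* $\{R(\beta)>r\}$.

Let $g_r$ be the resulting law of a season. Let $\mathcal S(r)$ be the expected number of home-and-away pairs with exactly one home win. Their emission-separation assumption states that $\mathcal S$ is strictly increasing.

**Proposition 3.7 (Separation and its dependence on the prior).**

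1. *If the schedule contains a home-and-away pair, then $\mathcal S$ is strictly increasing on $(0,\infty)$. Hence $g_r\ne g_{r'}$ for $r\ne r'$.*
2. *Consider a round robin with $N\ge5$ and $2m<M_N$, and fix $r>0$ and $\epsilon\in(0,1)$. For every $r'$ close enough to $r$, there is a law of $(\beta,\eta)$ under which radius $r$ produces exactly $g_{r'}$. Its density relative to the Gaussian law lies in $[1-\epsilon,1+\epsilon]$ and equals one off the binding event.*

Thus, below the threshold, a small change of era is observationally identical to a change in how hierarchies and home effects are drawn at a constant radius.

## 4 Resolution of Eras in Large Leagues

Section 3 holds the league fixed. We now let it grow and consider the normalized radius $\widetilde R=R/\binom N2$. Eras are restricted to
$$
\Theta_B=\{\theta\in H_0:\max_{i,j}|\theta_i-\theta_j|\le B\}.
$$

**Theorem 4.1 (Logarithmic pooling law).** *Fix $B>0$, $I\subset(0,B/4]$, $J$ and the thresholds. There are $c,C,N_0>0$, depending only on these, with the following property. For every round robin with $N\ge N_0$ teams and $m$ meetings, and every $T\ge1$ with $\log(NT)\le N^{1/6}$, the resolution of $\widetilde R$ over $\Theta_B$ satisfies*
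$$
\frac{c}{\sqrt{mN\log(NT)}}\le\delta_T(I)\le\frac{C}{\sqrt{mN\log(NT)}}.
$$

The case $T=1$ gives the single-season minimax rate. For any fixed $a$, observing $N^a$ seasons at exactly the same radius does not improve its order. Since $I$ is arbitrary, this limit applies well away from parity.

The estimator uses half of each season for a pilot fit and the other half for a Fourier bias correction. The lower bound draws abilities one team at a time from moment-matched laws. Each law is chosen from the earlier draws so as to steer the radius toward a prescribed value, and these choices are almost invisible in the results. This steering lets moment matching operate on an exact level set.

## 5 Consequences for the English Premier League Design

**(Q1) Which measures are identifiable?** Among dispersion indices, only those whose unit ball is a polytope with rational normals can be. The signal-to-noise ratio is excluded. On any interval of levels below $1/4$, the structural Gini coefficient needs more than $6\times10^{12}$ matches per season.

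**(Q2) How long must a season be?** Identifying the radius requires $100\cdot18!$ meetings per pair, and the league has two. The fitted model does distinguish all radii, by Proposition 3.7, but it distinguishes nearby radii only by virtue of its assumed auxiliary law.

**(Q3) What can be resolved?** In the range of Theorem 4.1, a longer season reduces the error at the square-root rate, while a longer era helps only logarithmically. These results do not show that the reported shift from 97 to 155 is spurious. That change is large, and we have not evaluated our constants at $N=20$.

## 6 Discussion

Defining eras by dispersion alone has an exact statistical cost. The facet normals of the index determine how long a season must be, and its corners determine how fast seasons accumulate information. An index that is itself the mean of a season statistic avoids this cost, since averaging estimates it at rate $T^{-1/2}$. One example, in a win–loss double round robin with no home advantage, is $\sum_{i<j}\{\sigma(\theta_i-\theta_j)-1/2\}^2$. It is not scale equivariant.

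Some questions remain. Theorem 3.1 does not give the width of the identified set, which may be small. Theorem 4.1 does not cover $\log(NT)>N^{1/6}$. With unknown home effects, we have the exact schedule criterion only for the radius in round robins. The algebraic results are specific to the logistic link.

# Supplementary Material

## A Proofs for Section 3

All lower bounds use Le Cam's argument. If $\Pi$ and $\Pi'$ are carried by levels $r,r'\in I$, then drawing the seasons independently from either law gives

$$
\mathrm{TV}(P_\Pi^{\otimes T},P_{\Pi'}^{\otimes T})\le\tfrac12\quad\Longrightarrow\quad\delta_T(I)\ge|r-r'|/2. \tag{A1}
$$

Let $V$ be the space of functions $(\theta,\eta)\mapsto\mathbb E_{\theta,\eta}h(y)$, where $h$ ranges over statistics of one season. Let $V_\eta$ be the corresponding space of functions of $\theta$ at fixed $\eta$. Put $Q=\prod_g\prod_k(e^{\Delta_g}+e^{\kappa_k})$.

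**Lemma A.1 (Means of statistics).**
$$
V=Q^{-1}\operatorname{span}\big\{e^{\sum_gk_g\Delta_g}:k\in\{0,\dots,q\}^G\big\},\qquad
V_\eta=Q^{-1}\operatorname{span}\big\{e^{\lambda^\top\theta}:\lambda\in\mathcal Z\cap\Lambda\big\}.
$$

*Proof.* For one match put $z=e^{\Delta_g}$. The means are spanned by $1$ and the functions $z/(z+e^{\kappa_k})$, which are linearly independent because their poles differ. After multiplication by $\prod_k(z+e^{\kappa_k})$, these $q+1$ functions form a basis of the polynomials of degree at most $q$. Taking products over matches gives the first formula. By the integrality theorem for network flows, every point of $\mathcal Z\cap\Lambda$ equals $\sum_gk_gx_g$ with $k_g\in\{0,\dots,q\}$. This gives the second. ∎

**Lemma A.2 (Reweighting).** *Let $\mathcal V$ be a finite-dimensional space of continuous functions containing the constants. Let $X_s$ be random points with $X_s\to X_r$ almost surely as $s\to r$, along which each element of $\mathcal V$ is uniformly bounded. Let $\mathcal B$ be an event such that no nonzero $f\in\mathcal V$ has $f(X_r)=0$ almost surely on $\mathcal B$. For $s$ near $r$ there are probability densities $\omega_s$, equal to one off $\mathcal B$ and tending uniformly to one, such that*
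$$
\mathbb E\{\omega_sf(X_r)\}=\mathbb Ef(X_s)\qquad\text{for all }f\in\mathcal V .
$$

*Proof.* Let $\mathbf f$ be a vector of basis functions. The matrix $\Gamma=\mathbb E\{1_{\mathcal B}\mathbf f(X_r)\mathbf f(X_r)^\top\}$ is nonsingular by hypothesis. Take
$$
\omega_s=1+1_{\mathcal B}\,\mathbf f(X_r)^\top\Gamma^{-1}\{\mathbb E\mathbf f(X_s)-\mathbb E\mathbf f(X_r)\}.
$$
The stated identity is immediate, and $f=1$ gives $\mathbb E\omega_s=1$. Bounded convergence shows that $\omega_s\to1$ uniformly. ∎

Unless stated otherwise, we take $\mathcal B$ to be the whole space.

**Lemma A.3 (Separating statistics).** *Let $K$ be a polytope with facet inequalities $a_f^\top\theta\le b_f$, $f\le F$, and let $\mu$ be the largest number of facets at a vertex. Suppose there is a positive continuous function $\rho(\theta,\eta)$ such that $\rho\,e^{\lambda^\top\theta}\in V$ for every subset sum $\lambda$ of the $a_f$. Then $\Phi$ is identified on every $I$, and $\delta_T(I)\le CT^{-1/(2\mu)}$.*

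*Proof.* Expanding the product below gives statistics $h_s$, bounded uniformly over $s\in I$, with
$$
\mathbb E_{\theta,\eta}h_s=\rho(\theta,\eta)\prod_{f=1}^F\big(e^{sb_f}-e^{a_f^\top\theta}\big).
$$
This mean vanishes on level $s$. Now let $\theta=rz$, with $z\in\partial K$ and $r<s$ in $I$. The $f$th factor is at least
$$
c\{(s-r)b_f+r(b_f-a_f^\top z)\},
$$
where $b_f>0$. At most $\mu$ of the slacks $b_f-a_f^\top z$ vanish at any $z$. The $(\mu+1)$th smallest slack is therefore positive and continuous on $\partial K$, hence bounded below. The mean is thus at least $c(s-r)^\mu$. For laws $\Pi,\Pi'$ on levels $r,s\in I$, it follows that
$$
\|P_\Pi-P_{\Pi'}\|_1\ge c|r-s|^\mu. \tag{A2}
$$

Let $\hat P$ be the empirical law of the $T$ season results. Its mean is $P_{\bar\Pi}$, where $\bar\Pi$ is the empirical law of the $(\theta_t,\eta_t)$, and
$$
\mathbb E\|\hat P-P_{\bar\Pi}\|_1\le\{(q+1)^G/T\}^{1/2}.
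$$
Choose $\hat r\in I$ and a law $\hat\Pi$ on level $\hat r$ that minimize $\|P_{\hat\Pi}-\hat P\|_1$ to within $T^{-1/2}$. By (A2),
$$
c|\hat r-r|^\mu\le2\|\hat P-P_{\bar\Pi}\|_1+T^{-1/2}.
$$
Markov's inequality completes the proof. ∎

### Proof of Theorem 3.1

Identification for $J$ implies identification for any fixed $\eta\in J$. We therefore fix $\eta$ in the two necessity steps.

*Identification forces a polytope.* Let $\lambda_1,\dots,\lambda_n$ list $\mathcal Z\cap\Lambda$, and let $r$ be interior to $I$. Take $X_s=sU$, where $U$ has support $\partial K$. If no nonzero element of $V_\eta$ vanished on $r\partial K$, Lemma A.2 would give two levels with the same data law. Hence, for every such $r$, a nonzero combination of the $e^{\lambda_k^\top\theta}$ vanishes on $r\partial K$.

Call an affine hyperplane of $H_0$ *admissible* if it has a normal $\lambda_k-\lambda_l$ with $k\ne l$. Suppose that no finite family of these covers $\partial K$. We can then choose $z_1,\dots,z_n\in\partial K$ successively so that, for each $j$, the $n^j$ sums $\sum_{i\le j}\lambda_{k_i}^\top z_i$ are distinct. Indeed, given distinctness at step $j-1$, a coincidence at step $j$ confines $z_j$ to one of finitely many admissible hyperplanes.

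The determinant $\det(e^{r\lambda_k^\top z_j})_{k,j}$ is now a signed sum of $n!$ real exponentials in $r$ with distinct exponents. It cannot vanish on an interval. Yet it vanishes throughout the interior of $I$, a contradiction.

So finitely many admissible hyperplanes cover $\partial K$. Each open cell of their arrangement lies inside or outside $K$, and $K$ is the union of the closures of the inside cells. Being convex, $K$ is a polytope. Each facet lies in one of the hyperplanes, so its normal is rational.

*Identification forces (2).* Write $K=\{\theta:u_f^\top\theta\le b_f,\ f\le F\}$. We prove the following claim.

(∗) If a nonzero element of $V_\eta$ vanishes on $r\partial K$ for a single $r>0$, then (2) holds.

The exponential sums with exponents in $\Lambda$ form a ring of Laurent polynomials in $N-1$ variables, which has unique factorization. Let $p$ be $Q$ times the given element. Extend $u_f$ to a basis of $\Lambda$, and use the corresponding exponentials as variables, starting with $t_1=e^{u_f^\top\theta}$. Then $p$ vanishes on a relatively open subset of $\{t_1=e^{rb_f}\}$, so the prime $t_1-e^{rb_f}$ divides it. Different facets give primes with different zero sets. Hence
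$$
p=p_0\prod_{f}\big(e^{u_f^\top\theta}-e^{rb_f}\big)
$$
for a nonzero Laurent polynomial $p_0$.

The Newton polytope of a Laurent polynomial is the convex hull of its exponents. By Ostrowski's theorem, the Newton polytope of a product is the Minkowski sum of those of the factors. That of $p$ lies in $\mathcal Z$, so (2) holds with $\lambda_0$ any exponent of $p_0$.

*Sufficiency.* If $\eta$ is known and (2) holds, apply Lemma A.3 with $a_f=u_f$ and $\rho=e^{\lambda_0^\top\theta}/Q$.

For general $J$, take $a_f=2u_f$. Each subset sum is $2\lambda$ with $\lambda\in\Lambda$, and $\lambda_i=\sum_j\alpha_{ij}$ for some antisymmetric integer matrix $\alpha$. Choose a round robin in which $n=qm/2$ is even and so large that all the integers $k_{ij}=n/2+\alpha_{ij}$ lie in $[0,n]$. Distribute the exponent $k_{ij}$ among the matches in which $i$ hosts $j$. Since
$$
\sum_{i\ne j}k_{ij}(e_i-e_j)=2\lambda,\qquad\sum_{i\ne j}k_{ij}=n\tbinom N2,
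$$
Lemma A.3 applies with $\rho=e^{n\binom N2\eta}/Q$. ∎

For later use, write $\lambda(S)=\sum_{i\in S}\lambda_i$. The max-flow min-cut theorem (Gale, 1957) shows that a round robin has
$$
\mathcal Z=\{\lambda\in H_0:\lambda(S)\le n|S|(N-|S|)\text{ for all }S\},\qquad n=qm/2. \tag{A3}
$$

### Proof of Corollary 3.2

Here $n=1$. Comparing widths in (2) along each coordinate and summing gives
$$
\sum_f\|u_f\|_1\le2N(N-1).
$$
The normals split into permutation orbits of three kinds.

- An orbit with at least three distinct entries has at least $N(N-1)$ members, each of norm at least 2. It fits the bound only if it is $\{e_i-e_j\}$, which exhausts the bound.
- An orbit with two distinct entries, each repeated, contributes at least $N\binom N2>2N(N-1)$.
- The remaining orbits are $\{Ne_i-\mathbf 1\}$ and $\{\mathbf 1-Ne_i\}$. Each exhausts the bound.

So the normals form one of three orbits, which give the three stated indices. In each case the maximum of $\lambda(S)$ over $\mathcal Z_\Phi$ is $|S|(N-|S|)$. By (A3), condition (2) holds with $\lambda_0=0$. ∎

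### Proof of Proposition 3.3

Fix $\eta$ and put $v=W(\theta^*)/r$. Normalize the $k$ facets through $v$ so that $a_f^\top v=1$, and let $\psi(x)=\max_fa_f^\top x$ over these facets. Then $\Phi(rv+x)=r+\psi(x)$ for small $x$, and $\psi(x+sv)=\psi(x)+s$. The cone $\{\psi=0\}$ contains relatively open pieces of $k$ distinct hyperplanes. A nonzero polynomial vanishing on it near the origin therefore has degree at least $k$.

Let $U$ have support $\{\psi=0,\ \|x\|_2\le1\}$. Apply Lemma A.2 to the polynomials of degree less than $k$, with $X_s=U+sv$ and $s\to0$. After a dilation, this gives compactly supported laws on $\{\psi=0\}$ and $\{\psi=1\}$ whose moments of degree less than $k$ agree.

Map both laws by $x\mapsto W^{-1}(rv+\delta x)$, using the local inverse of $W$. For small $\delta$ this gives laws $\Pi,\Pi'$ on levels $r$ and $r+\delta$. Taylor's theorem gives $|P_\Pi(y)-P_{\Pi'}(y)|\le C\delta^k$ for each of the finitely many $y$. These probabilities are bounded below, so the $\chi^2$ divergence is at most $C\delta^{2k}$. Taking $\delta=cT^{-1/(2k)}$ in (A1) proves the rate bound.

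Now suppose the index is identified. Apply Lemma A.2 to $V_\eta$ and $X_s=W^{-1}(sv+\delta U)$, with $\delta$ small and $s\to r$. It follows that some nonzero $f\in V_\eta$ has $f(W^{-1}(rv+x))=0$ on $\{\psi=0\}$ near the origin.

Up to a nonvanishing factor, $f$ is a polynomial of degree at most $qG$ in the coordinates $e^{\theta_i-\theta_N}$. To see this, multiply each exponential in Lemma A.1 by $\prod_ge^{q(\theta_{j_g}-\theta_N)}$, where $j_g$ is the away team. Hence $f$ vanishes to order at most $qG$ at $\theta^*$, in any smooth coordinates. Its first nonzero Taylor term in $x$ vanishes on the cone, so that term has degree at least $k$. Thus $qG\ge k$. ∎

### Proof of Theorem 3.4

By Theorem 3.1, condition (2) holds, so Lemma A.3 gives the upper bound. For the lower bound, apply Proposition 3.3 with $W$ the identity, at a multiple of a vertex lying on $\mu$ facets. ∎

### Proof of Theorem 3.5

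*Facets.* For a permutation $\pi$, let $v_\pi=(2\pi(i)-N-1)_{i\le N}$. Then $R(\theta)=\max_\pi v_\pi^\top\theta$, and the maximizers are exactly the permutations that rank $\theta$ in nondecreasing order. So there are $N!$ facets. A boundary point with tiers of sizes $n_1,\dots,n_p$ lies on $\prod_ln_l!$ of them. Since $p\ge2$, we have $\mu=(N-1)!$. The primitive normals are $u_\pi=v_\pi/g_N$, where $g_N=1$ for even $N$ and $g_N=2$ for odd $N$.

*The threshold.* Both zonotopes are symmetric about the origin. By reflecting and averaging, (2) is equivalent to $\mathcal Z_\Phi\subset\mathcal Z$. For $|S|=k$ and uniformly random $\pi$, put $U_k=v_\pi(S)/\{k(N-k)\}$. Then
$$
\max_{\lambda\in\mathcal Z_\Phi}\lambda(S)=\frac12\sum_\pi|u_\pi(S)|=\frac{N!}{2g_N}\,k(N-k)\,\mathbb E|U_k|.
$$
By (A3), condition (2) says that $qm\ge(N!/g_N)\max_k\mathbb E|U_k|$.

Direct summation gives $\mathbb E|U_1|=\mathbb E|U_{N-1}|=N/\{2(N-1)\}$ for even $N$, and $(N+1)/(2N)$ for odd $N$. For $2\le k\le N-2$, the variance formula for sampling without replacement gives
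$$
\mathbb EU_k^2=\frac{N+1}{3k(N-k)}\le\frac{N+1}{6(N-2)}<\Big(\frac{N+1}{2N}\Big)^2\le(\mathbb E|U_1|)^2.
$$
The strict inequality is equivalent to $N^2-3N-6>0$, which holds for $N\ge5$. Hence (2) is equivalent to $qm\ge M_N$, which proves necessity. Moreover, when $qm\ge M_N$ and $n=qm/2$,
$$
\lambda(S)<n|S|(N-|S|)\qquad\text{for }\lambda\in\mathcal Z_\Phi,\quad2\le|S|\le N-2. \tag{A4}
$$

*Removing the home effect.* Assume $qm\ge M_N$, and let $\lambda\in\mathcal Z_\Phi\cap\Lambda$. By flow integrality, $\lambda_i=\sum_j\alpha_{ij}$ for integers $\alpha_{ij}=-\alpha_{ji}\in[-n,n]$. Draw an arc $i\to j$ whenever $\alpha_{ij}<n$. Every pair carries at least one arc.

We claim that there is a directed triangle. Otherwise, choosing one arc per pair gives a transitive tournament, so after relabeling $j\to i$ whenever $j>i$. An arc $i\to j$ with $j\ge i+2$ would close a triangle through $i+1$. The arcs $2\to3$ and $3\to4$ together would also close one. Hence no arc leaves $\{1,2\}$, or no arc leaves $\{1,2,3\}$. Either case contradicts (A4).

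Raising $\alpha$ by one around a directed triangle preserves $\lambda$. It also changes the parity of the number of pairs with $\alpha_{ij}\not\equiv n\pmod2$. We may thus assume this number is even. Set $b_{ij}=b_{ji}$ equal to $n+1$ on half of those pairs, $n-1$ on the other half, and $n$ on all remaining pairs. Then $k_{ij}=(b_{ij}+\alpha_{ij})/2$ is an integer in $[0,n]$, and
$$
\sum_{i\ne j}k_{ij}(e_i-e_j)=\lambda,\qquad\sum_{i\ne j}k_{ij}=n\tbinom N2 .
$$
Lemma A.3 therefore applies with $\rho=e^{n\binom N2\eta}/Q$. It gives identification and the upper bound on $\delta_T(I)$. Proposition 3.3 gives the lower bound. ∎

### Proof of Corollary 3.6

The signal-to-noise ratio has the same level sets as $\|\theta\|_2$, whose unit ball is not a polytope for $N\ge3$. The first claim follows from Theorem 3.1.

The Gini coefficient is $2N^{-2}R\circ W$, with $W=w-\mathbf 1/2$. The derivative of $W$ is the Laplacian of a complete graph with positive weights, so it is nonsingular on $H_0$. Let $\theta^*$ have two tiers, of sizes $k=\lfloor N/2\rfloor$ and $N-k$, separated by $a>0$. Then $W(\theta^*)$ has the same tiers, and the Gini coefficient equals
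$$
\frac{k(N-k)}{N(N-1)}\{2\sigma(a)-1\}.
$$
As $a$ varies, this takes every value in $(0,1/4]$. Apply Proposition 3.3 at a point lying on $k!(N-k)!$ facets. ∎

### Proof of Proposition 3.7

*Part 1.* Let $z$ be the centered $\beta$ in increasing order, and let $v_i=2i-N-1$. The sorted projection is the isotonic regression of $z-\ell v$, for a multiplier $\ell\ge0$ chosen so that its radius is $\min\{r,R(\beta)\}$ (Li, Xu and Hu, 2026, Appendix C).

Blocks of this regression never split as $\ell$ grows, a property due to Hocking et al. (2011). Indeed, the optimality condition within a block is that every initial segment has mean at least the block mean. Subtracting more of the increasing sequence $v$ preserves this condition, and so does merging adjacent blocks of equal value. Between merges, higher blocks descend faster than lower ones.

Hence every gap $|\theta_i-\theta_j|$ is nonincreasing in $\ell$, and so nondecreasing in $r$. For $r<r'$, the sum of the gaps strictly increases on $\{R(\beta)>r\}$. By exchangeability, each gap strictly increases with positive probability.

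Given a gap $\delta$ and the home effect, the probability of exactly one home win in a home-and-away pair is
$$
\frac{\cosh\delta}{\cosh\delta+\cosh(\eta-\kappa_2)}.
$$
This is strictly increasing in $|\delta|$, which proves part 1.

*Part 2.* Let $X_s$ be the pair formed by the projection at radius $s$ and $\eta$. It is continuous in $s$. On $\mathcal B=\{R(\beta)>r\}$, the support of $X_r$ is $r\partial K\times\mathbb R$. Since (2) fails, applying (∗) at each $\eta$ shows that no nonzero element of $V$ vanishes there. The elements of $V$ are bounded, so Lemma A.2 gives the required density. ∎

## B Proof of Theorem 4.1

Write $d=mN$ and $L=\log(NT)$. Constants depend only on $B$, $I$, $J$ and the thresholds. All $o(1)$ terms are uniform in $m$ and in the permitted $T$.

### B.1 Lower bound

Fix $\eta\in J$, and let $D$ be the least even integer at least $6L$. We work with uncentered abilities, since centering changes neither the radius nor the data law.

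**Step 1: moment-matched laws.** Cai and Low (2011, Lemma 1) give two laws on $[-1,1]$ whose first $D$ moments agree and whose means of $|x|$ differ by $(2\beta_*+o(1))/D$. Here $\beta_*>0$ is Bernstein's constant.

Maximize $\int|x-t|\,d(\nu_+-\nu_-)$ over $t\in[-1/2,1/2]$ and over pairs of laws on $[-1/2,1/2]$ whose first $D$ moments agree. The maximum exists by compactness, and we call it $2\gamma$. The cited result gives $c/D\le\gamma\le1$. The integral vanishes for $|t|\ge1/2$ and changes sign when the laws are swapped. Translating the maximizing $t$ to zero therefore gives moment-matched laws $\nu_\pm$ on $[-1,1]$ with
$$
\int|x|\,d(\nu_+-\nu_-)=2\gamma,\qquad\Big|\int|x-t|\,d(\nu_+-\nu_-)\Big|\le2\gamma\quad(t\in\mathbb R). \tag{B1}
$$
For $a\in[-1,1]$, let $\nu_a=\{(1+a)\nu_++(1-a)\nu_-\}/2$.

**Step 2: the choice of $a$ is nearly invisible.** Fix all abilities but one in $[-B,B]$. Let $P_z$ be the vector of season probabilities when the remaining ability is $z$. It is analytic for complex $z$ in a fixed disc about zero.

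On a small enough disc, each match probability $p_k(z)$ has real part at least $c$ and imaginary part $O(|z|)$. Use $|p|\le\operatorname{Re}p+(\operatorname{Im}p)^2/(2\operatorname{Re}p)$ and $\sum_kp_k=1$ to obtain $\sum_k|p_k(z)|\le1+C_1|z|^2$. The team plays at most $d$ matches, so
$$
\|P_z\|_1\le e^{C_1d|z|^2}.
$$

Set $s^2=D\log2/(8C_1d)$, so that $s=o(1)$. By Cauchy's estimate on $|z|=2s$, the $k$th Taylor coefficient of $P_z$ has $\ell_1$ norm at most $2^{D/2}(2s)^{-k}$. The terms of degree at most $D$ cancel between $\nu_a$ and $\nu_0$. Hence
$$
\Big\|\int P_{s'x}\,d(\nu_a-\nu_0)(x)\Big\|_1\le2^{-D/2}\le(NT)^{-2},\qquad0<s'\le s. \tag{B2}
$$

**Step 3: a reference league.** Divide the teams into three groups.

- There are $\ell=\lfloor N/4\rfloor$ *leaders*, with common ability $b$.
- There are blocks $j=0,\dots,D$ of *steering teams*. Their sizes are $n_0=\lfloor N/8\rfloor$ and $n_j=\lfloor N/(8D)\rfloor$ for $j\ge1$. A team in block $j$ has ability $s_jx$, where $s_j=2^{-j}s$ and $x\in[-1,1]$.
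- The remaining teams are *anchors*, with ability zero.

There are at most $N/4$ steering teams and at least $N/2$ anchors. Under the reference law $\mathbb Q$, the $x$'s are independent draws from $\nu_0$.

For $b>s$, the radius is affine in $b$ with slope $\ell(N-\ell)$ and intercept $O(N^2s)$. Let $\tilde r_*$ be the midpoint of $I$, and choose $b$ so that $\mathbb E_{\mathbb Q}R=r_*:=\binom N2\tilde r_*$. Then $b=8\tilde r_*/3+o(1)\le2B/3+o(1)$.

**Step 4: steering.** Reveal the steering teams one at a time, in block order. Let $M$ be the radius averaged over independent $\nu_0$ draws for the teams not yet revealed. It starts at $r_*$ and ends at $R$.

Revealing the value $x$ for a team $i$ in block $j$ changes $M$ by $h(x)-\int h\,d\nu_0$, where
$$
h(x)=\sum_{l\ne i}\mathbb E|s_jx-\theta_l|
$$
and the expectation is over the unrevealed teams. The values of $h$ lie in an interval of length $2Ns_j$.

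Consider $\int h\,d(\nu_+-\nu_-)$. By (B1), each anchor contributes $2\gamma s_j$ and each other steering team contributes at least $-2\gamma s_j$. Leaders contribute zero, because their terms are linear in $x$. The total is at least $\gamma Ns_j/2$. By drawing $x\sim\nu_a$, with $a$ chosen from the past, we can therefore give the increment of $M$ any conditional mean in $[-\gamma Ns_j/4,\ \gamma Ns_j/4]$.

Put $E_j=n_j\gamma Ns_j/4$ for $0\le j\le D+1$, and fix a target $r\in\{r_*-E_0,\ r_*+E_0\}$. Let $\varrho_j$ be the value of $r-M$ at the start of block $j$, with $\varrho_{D+1}=r-R$. If $|\varrho_j|\le E_j$, give every increment in block $j$ the conditional mean $\varrho_j/n_j$. Otherwise use $a=0$.

On $\{|\varrho_j|\le E_j\}$, the next residual $\varrho_{j+1}$ is a sum of $n_j$ martingale differences. The Azuma–Hoeffding inequality gives, conditionally on the past,
$$
\Pr(|\varrho_{j+1}|>E_{j+1})\le2\exp\Big(-\frac{n_{j+1}^2\gamma^2}{128n_j}\Big)\le2e^{-cN/D^4}\le2e^{-c'N^{1/3}}.
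$$
Recall that $\log T\le N^{1/6}$. Outside an event of probability $o(1/T)$, we thus end with
$$
|R-r|\le E_{D+1}\le N^2s2^{-D}.
$$

Call this steered law $\mathbb Q_r$. Interpolate from $\mathbb Q$ to $\mathbb Q_r$ by steering only the first $k$ teams and drawing the others independently from $\nu_0$. Consecutive laws differ only in the conditional law of one team, and later teams are independent of it. So (B2) gives
$$
\|P_{\mathbb Q_r}-P_{\mathbb Q}\|_1\le N(NT)^{-2}.
$$

**Step 5: reaching the level exactly.** Move all leaders by $(r-R)/\{\ell(N-\ell)\}$. This shift is always $O(s)$, so the leaders stay above the other teams and the ability range stays below $B$. The resulting law $\Pi_r$ has $R=r$ surely.

Outside the exceptional event, the shift is $O(s2^{-D})$. There are at most $Nd$ matches, so the shift has Kullback–Leibler cost $O(Nds^24^{-D})=O(ND4^{-D})$. By Pinsker's inequality and Step 4,
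$$
\|P_{\Pi_r}-P_{\mathbb Q}\|_1=o(1/T)
$$
for both targets. Their $T$-season laws are therefore within $o(1)$ in total variation.

Both normalized levels lie in $I$ for large $N$. They differ by
$$
2E_0\Big/\binom N2\ge c\gamma s\ge c'(dL)^{-1/2}.
$$
Now apply (A1). ∎

### B.2 Upper bound

Orient the complete graph so that in-degree and out-degree differ by at most one at every vertex. Split each season into the matches hosted according to this orientation and the reverse fixtures. In either half,
$$
\sum_gx_gx_g^\top\theta=\frac d2\,\theta\quad(\theta\in H_0),\qquad\Big\|\sum_gx_g\Big\|_\infty\le\frac m2. \tag{B3}
$$
Let $Y_g=1\{y_g\ge1\}$, $p(\Delta)=\sigma(\Delta-\kappa_1)$ and $\tau=(L/d)^{1/2}$. The derivative $p'$ is bounded below on the relevant compact range.

**Step 1: a pilot fit.** Put $\tilde x_g=(x_g,1/N)$. In each season, choose $(\hat\theta,\hat\eta)\in\Theta_B\times J$ to minimize
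$$
\Big\|\sum_g\tilde x_g\{Y_g-p(\hat\Delta_g)\}\Big\|_\infty,\qquad\hat\Delta_g=x_g^\top\hat\theta+\hat\eta,
$$
where the sum is over the first half. By Hoeffding's inequality, the criterion at the truth is at most $\sqrt{dL}$ in every season, except with probability $2(N+1)T(NT)^{-2}=o(1)$. From now on, condition on first halves for which this holds.

Let $\varepsilon=\hat\theta-\theta$ and $\zeta=\hat\eta-\eta$. The mean value theorem gives weights $w_g\in[c,1]$ with
$$
\Big\|\sum_gw_g\tilde x_g(x_g^\top\varepsilon+\zeta)\Big\|_\infty\le2\sqrt{dL}. \tag{B4}
$$
Put $A^2=\|\varepsilon\|_2^2+N\zeta^2$. By (B3), for $N\ge8$,
$$
\sum_g(x_g^\top\varepsilon+\zeta)^2\ge(d/8-m/2)A^2\ge dA^2/16 .
$$
Pairing the vector in (B4) with $(\varepsilon,N\zeta)$ gives $dA^2\le CA\sqrt{NdL}$. Hence $|\zeta|\le C\tau$.

At an index $i$ maximizing $\varepsilon_i$, the $i$th coordinate of that vector is at least $cd\varepsilon_i/2-d|\zeta|$. The minimizing index is handled symmetrically. Thus $\|\varepsilon\|_\infty\le C\tau$.

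**Step 2: the estimator.** For matches in the second half, define
$$
\xi_g=\frac{Y_g-p(\hat\Delta_g)}{p'(\hat\Delta_g)}.
$$
These variables are independent and bounded. Their means are $\bar\xi_g=-x_g^\top\varepsilon-\zeta+O(\tau^2)=O(\tau)$.

For a pair $i<j$, let $c_g=2(e_i-e_j)^\top x_g/d$. Then $|c_g|\le4/d$, and at most $d$ of these coefficients are nonzero. Define
$$
F_{ij}(\omega)=e^{\mathrm i\omega(\hat\theta_i-\hat\theta_j)}\prod_g(1+\mathrm i\omega c_g\xi_g),\qquad
H_{ij}=\frac2\pi\int_0^\Omega\frac{1-\operatorname{Re}F_{ij}(\omega)}{\omega^2}\,d\omega .
$$
Here $\Omega=\alpha\sqrt{dL}$, with a small constant $\alpha$ fixed in Step 4. The integrand is bounded near zero, because $\operatorname{Re}F_{ij}$ is smooth and even, with value one there. Let $\hat r$ be the average of $H_{ij}$ over all pairs and seasons.

**Step 3: bias.** By (B3),
$$
t_{ij}:=\hat\theta_i-\hat\theta_j+\sum_gc_g\bar\xi_g=\theta_i-\theta_j+O(\tau/N+\tau^2).
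$$
For $\omega\le\Omega$, we have $\sum_g(\omega c_g\bar\xi_g)^2\le C\omega^2\tau^2/d=o(1)$. Expanding the logarithm of the product therefore gives
$$
\mathbb EF_{ij}(\omega)=e^{\mathrm i\omega t_{ij}}\{1+O(\omega^2\tau^2/d)\}.
$$
Since $|t|=(2/\pi)\int_0^\infty(1-\cos\omega t)\,\omega^{-2}d\omega$, it follows that
$$
\big|\mathbb EH_{ij}-|\theta_i-\theta_j|\big|\le C\Big(\frac1\Omega+\frac{\Omega\tau^2}d+\frac\tau N+\tau^2\Big)\le\frac{C'}{\sqrt{dL}}.
$$
The last inequality uses $L^3\le N\le d$.

**Step 4: variance.** The statistic $H_{ij}$ is affine in each $\xi_g$. Its coefficient is $c_g\Gamma_g$, where
$$
\Gamma_g=\frac2\pi\int_0^\Omega\frac{\operatorname{Im}\{e^{\mathrm i\omega(\hat\theta_i-\hat\theta_j)}Z_g(\omega)\}}{\omega}\,d\omega,\qquad Z_g(\omega)=\prod_{h\ne g}(1+\mathrm i\omega c_h\xi_h).
$$
Independence gives $\mathbb E|Z_g|^2\le e^{C_2\omega^2/d}$ and $|\mathbb EZ_g|\ge1$. Hence
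$$
\operatorname{Var}Z_g\le(C_2\omega^2/d)\,e^{C_2\omega^2/d}.
$$
The expansion in Step 3 also gives $|\mathbb EZ_g-1|\le C\omega\tau$. Fix $\alpha$ so that $C_2\alpha^2\le1/2$. Then $\|Z_g-1\|_{L^2}\le C\omega\tau(NT)^{1/4}$ for $\omega\le\Omega$.

Replacing $Z_g$ by $1$ in $\Gamma_g$ leaves a sine integral, which is bounded. Minkowski's inequality now gives
$$
\|\Gamma_g\|_{L^2}\le C+C\Omega\tau(NT)^{1/4}\le CL(NT)^{1/4}.
$$

Each $\xi_g$ enters at most $2N$ of the $H_{ij}$. Its coefficient in $\hat r$ therefore has $L^2$ norm at most $CL(NT)^{1/4}/(TNd)$. There are at most $TNd$ variables $\xi_g$ in all, so the Efron–Stein inequality yields
$$
\operatorname{Var}\hat r\le\frac{CL^2}{d\sqrt{NT}}=o\Big(\frac1{dL}\Big).
$$
Together with Steps 1 and 3, Chebyshev's inequality shows that $\hat r$ is within $C(dL)^{-1/2}$ of the level of the era with probability $1-o(1)$. ∎
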